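# Sharp Conditions for Probability Dictatorship under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a social planner who fears misspecification and builds her models from individuals' beliefs. Mudekereza (2025) derives probability dictatorship from a Pareto principle and welfare dominance. We show that welfare dominance can hold only when everyone has the same single belief. We replace both hypotheses by a condition that each of them implies and that can always be met: aggregation must not value a consensual policy below its worst value under the individuals' beliefs. Take Bayesian individuals and a differentiable divergence that is not locally relative entropy. Then this condition forces every social model to be some individual's belief, at almost every profile, exactly when states outnumber individuals. For the same divergences, we find all admissible models when individuals have arbitrary sets of beliefs but agree on a three-sided die. Finally, for Bayesian individuals with atomless beliefs, dictatorship holds at every profile under every distribution-based, hybridization-averse criterion except the multiplier criterion and expected utility.

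*Keywords*: belief aggregation, probability dictatorship, misspecification, divergences, relative entropy

> *Since all models are wrong, the scientist must be alert to what is importantly wrong.* — Box (1976)

## 1. Introduction

An agency that relies on expert advice faces two problems: its advisors disagree, and all of them may be wrong. The usual response to the first problem is to average their models. The usual response to the second is to evaluate each policy under the worst distortion of the chosen model, with a penalty for large distortions. This paper asks when the two responses can be combined.

Mudekereza (2025) gives a negative answer. The main impossibility result of that paper, its Proposition 1, considers a planner with a convex penalty who satisfies the common-taste Pareto principle of Danan et al. (2016). She also satisfies *welfare dominance*: her models give every common-taste policy at least as much value as any other selection from the convex hull of individuals' beliefs. The conclusion is that she adopts one individual's belief.

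Our Proposition 1 shows that welfare dominance alone requires all individuals to have the same single belief. That impossibility result therefore leaves open every society in which people disagree. To cover these societies, we keep only one of the comparisons made by welfare dominance. *No Welfare Loss* says that if the planner would accept a consensual policy under each individual belief, then she accepts it under her own models.

Averaging can violate even this condition. Suppose a policy yields social utilities $(0,\frac38,1)$ in three states, and two advisors report $(\frac12,0,\frac12)$ and $(0,1,0)$. Under the Gini penalty with $\lambda=1$, the policy is worth its mean minus half its variance. This equals $192/512$ under either report and $191/512$ under their average. An agency that averages the reports would reject the policy in favor of a sure outcome that both reports rank below it.

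We determine how general this failure is. Throughout, *dictatorship* means that each of the planner's models must be some individual's belief.

- *Bayesian individuals.* Take any differentiable divergence that is not locally relative entropy. Theorem 1 shows that No Welfare Loss forces dictatorship at almost every profile if and only if there are more states than individuals.
- *Individuals who perceive ambiguity.* For the same divergences, Theorem 2 finds all admissible models for arbitrary sets of beliefs, provided the state includes a three-sided die on which everyone agrees. The answer does not depend on the divergence. Dictatorship holds if at most two individuals perceive ambiguity, and can fail if three do.
- *General penalties.* Theorem 3 covers every hybridization-averse criterion that depends only on the distribution of utility. For Bayesian individuals with atomless beliefs, the multiplier criterion (including expected utility) admits every average at every profile. All other such criteria force dictatorship at every profile.

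— *Related Work*: Classical impossibility results, such as Mongin (1995), rely on diverse tastes. Ours use only policies on which tastes agree. The planner's criterion is due to Cerreia-Vioglio et al. (2025). They observe that its entropic version is unaffected by taking convex hulls of models, which is also Proposition 2 in Mudekereza (2025). Crès et al. (2011), Nascimento (2012), and Dong-Xuan (2024) aggregate experts with common tastes and derive the social set of priors or the social penalty. We hold the penalty fixed and ask which models can be placed in it.

The closest mathematical result is in Embrechts et al. (2021). It characterizes entropic risk measures, under a continuity condition, by mixture concavity and betweenness. Strzalecki (2011), Hashidate (2026), and Blier-Wong et al. (2026) also single out relative entropy by properties of the whole preference. The result of Embrechts et al. shows that, outside the entropic case, *some* mixture of *some* distributions is harmful. Dictatorship requires *every* mixture of the *given* beliefs that no individual holds to be harmful, and this is what we establish. One step of Theorem 3 is a version of their classification, which we prove for our bounded domain. The set in Theorem 2 is a semiconvex hull in the sense of Zelinskii et al. (2015).

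— *Organization*: Section 2 sets up the model. Sections 3, 4, and 5 treat Bayesian individuals, ambiguity, and general penalties. Section 6 concludes. Appendix A collects preliminary lemmas, and Appendix B proves the main results.

## 2. Framework

### 2.1 Preliminaries

There are $n\ge2$ individuals and a state space $S$ with $|S|\ge2$. It is finite except in Section 5.2. Let $\Delta$ be the set of probabilities on $S$, and $\Delta^\circ$ the subset with full support. An act maps $S$ into a convex set $X$ of outcomes. Functions of a real variable are applied to vectors coordinatewise, and constants are identified with constant vectors.

### 2.2 Preferences

#### 2.2.1 Individuals

Individual $i$ has a Monotonic Bernoullian Archimedean preference (Cerreia-Vioglio et al., 2011). We use only its unambiguous part, described by an affine utility $u_i$ and a nonempty compact convex set $P_i\subseteq\Delta$:
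$$f\succsim_i^*g\iff \mathbb E_p u_i(f)\ge\mathbb E_p u_i(g)\quad\forall p\in P_i.$$
The individual is *Bayesian* if $P_i=\{p_i\}$. Write
$$K=\bigcup_{i=1}^nP_i,\qquad C=\operatorname{co}(K).$$

As in Mudekereza (2025), there are outcomes $\overline x,\underline x$ with $u_i(\overline x)>u_i(\underline x)$ for all $i$. An act is *consensual* if its outcomes lie on the segment $[\underline x,\overline x]$. Everyone ranks this segment in the same way, so consensual acts are common-taste acts in the sense of Danan et al. (2016).

#### 2.2.2 Social Planner

The planner has an affine utility $u_0$ with $u_0(\overline x)>u_0(\underline x)$, as any utilitarian planner does. After adding a constant, $u_0$ maps the segment onto an interval $I=[-\ell,\ell]$. We identify a consensual act $f$ with $\xi=u_0(f)\in I^S$.

A *penalty* is a lower semicontinuous function $c:\Delta\times\Delta\to[0,\infty]$ that vanishes exactly on the diagonal. Given a nonempty set $Q\subseteq\Delta$ of structured models, the planner uses
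$$V(\xi|Q)=\inf_{q\in Q}V(\xi|q),\qquad V(\xi|q)=\min_{p\in\Delta}\{\mathbb E_p\xi+c(p,q)\}.\tag{1}$$
The penalty is *hybridization averse* if $V(\xi|\cdot)$ is convex for every $\xi\in I^S$. This holds whenever $c$ is jointly convex.

A *divergence penalty* is $c=\lambda D_\phi$ with $\lambda\in(0,\infty)$, where $D_\phi(p\|q)=\mathbb E_q\phi(p/q)$ if $p\ll q$ and $D_\phi(p\|q)=\infty$ otherwise. The function $\phi:[0,\infty)\to[0,\infty)$ is continuous and strictly convex, with $\phi(1)=0$ and $\phi(w)/w\to\infty$ as $w\to\infty$. The Gini penalty has $\phi(w)=(w-1)^2/2$. Relative entropy has $\phi(w)=w\log w-w+1$ and gives the *multiplier criterion* of Hansen and Sargent (2001):
$$V(\xi|q)=-\lambda\log\mathbb E_qe^{-\xi/\lambda}.\tag{2}$$
For $\lambda=\infty$, we read (2) as $\mathbb E_q\xi$.

We call $\phi$ *differentiable* if it is differentiable on $(0,\infty)$. We call it *locally entropic* if it equals a positive multiple of $w\log w-w+1$ on a neighborhood of $1$. For $\phi$ analytic on $(0,\infty)$, this just means that $D_\phi$ is a multiple of relative entropy.

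## 3. Part I: Aggregation and Impossibility

### 3.1 A Weaker Desideratum

Proposition 1 in Mudekereza (2025) imposes the following two conditions.

- *Revealed common-taste unambiguous Pareto dominance*: if $f,g$ are common-taste acts and $f\succsim_i^*g$ for all $i$, then the planner unambiguously prefers $f$ to $g$. In particular, she weakly prefers $f$.
- *Welfare dominance*: $Q\subseteq C$, and no nonempty $Q'\subseteq C$ gives any common-taste act a higher value than $Q$ does.

We require only the comparison with $Q'=K$, the set used by a planner who does not aggregate at all.

**Desideratum 1 (No Welfare Loss).** *$V(\xi|Q)\ge V(\xi|K)$ for all $\xi\in I^S$.*

Call a model *admissible* if it belongs to
$$H=\{q\in\Delta:\ V(\xi|q)\ge V(\xi|K)\ \ \forall\xi\in I^S\}.$$
Desideratum 1 holds if and only if $Q\subseteq H$.

*Dictatorship* is the statement $H=K$. A planner with one structured model must then adopt one individual's belief. A planner with several must choose $Q\subseteq K$, which is the conclusion of Proposition 3 in Mudekereza (2025).

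**Proposition 1.** *For every penalty and every profile $(P_i)_{i=1}^n$:*

1. *$K\subseteq H\subseteq C$.*
2. *Each of the two conditions above, taken alone, implies Desideratum 1.*
3. *Some $Q$ satisfies welfare dominance if and only if $K$ is a singleton, and then $Q=K$.*

Part 3 implies Proposition 1 in Mudekereza (2025) without its Pareto and convexity hypotheses. It also shows that welfare dominance must be weakened before disagreement can be studied. By part 1, Desideratum 1 can be met at every profile.

### 3.2 Impossibility Result

**Theorem 1.** *Let all individuals be Bayesian, and let $c=\lambda D_\phi$ with $\phi$ differentiable.*

1. *Suppose $|S|>n$ and $\phi$ is not locally entropic. For every $\lambda\in(0,\infty)$, there is an open set of profiles, of full Lebesgue measure in $\Delta^n$, on which $H=\{p_1,\dots,p_n\}$.*
2. *Suppose $|S|\le n$. There is a nonempty open set of profiles on which $H$ has nonempty interior in $\Delta$, for every $\phi$ and $\lambda$.*
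3. *Suppose $\phi$ is locally entropic. For all sufficiently large $\lambda$, $H=C$ at every profile. For relative entropy, this holds for every $\lambda$.*

*Hence dictatorship holds at almost every profile, for each $\lambda\in(0,\infty)$, if and only if $|S|>n$ and $\phi$ is not locally entropic.*

Part 1 applies however weak the concern for misspecification is, and however small the stakes $\ell$ are. The null set cannot be removed. For example, if $n=2$ and the two beliefs differ in only two states, formula (3) below shows that all their averages are admissible.

— *Interpretation*: A divergence criterion can be written as $\max_t\{t+\mathbb E_qv(\xi-t)\}$, where $v$ is concave and $t$ is a benchmark utility level. Suppose several advisors' models give a policy the same value but use different benchmarks. Their average must use a single benchmark, so it gives a lower value. Under relative entropy the best benchmark equals the value, so this cannot happen. Under the divergences in part 1, $n+1$ states generically leave enough freedom to equalize the values while separating the benchmarks.

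The conclusion is stable when individuals perceive a little ambiguity.

**Corollary 1.** *Fix a divergence penalty and a Bayesian profile $(p_i)$ with $H=K$. For every $\varepsilon>0$ there is $\eta>0$ such that, if each $P_i$ lies within distance $\eta$ of $p_i$, every model admissible for $(P_i)$ lies within distance $\varepsilon$ of some $p_i$.*

## 4. Part II: Ambiguity, Impossibility, and Possibility

We now allow arbitrary sets of beliefs and drop genericity, at the cost of one assumption on the state space.

**Definition 1.** The individuals *agree on a die* if $S=\Omega\times\{1,2,3\}$ and there is a full-support probability $\pi$ on $\{1,2,3\}$ such that every $p\in K$ is the product of a probability on $\Omega$ with $\pi$.

Any profile on a finite set $\Omega$ takes this form once an independent die roll is recorded in the state. Since the roll is part of the state, the planner's concern for misspecification extends to it.

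**Definition 2.** A model $q$ is *surrounded*, written $q\in\operatorname{sur}(K)$, if for all $a,b\in\mathbb R^S$ there is $p\in K$ with
$$\mathbb E_pb=\mathbb E_qb\qquad\text{and}\qquad\mathbb E_pa\le\mathbb E_qa.$$

Without the condition on $b$, this would define $C$. Thus $K\subseteq\operatorname{sur}(K)\subseteq C$.

**Theorem 2.** *Let $c=\lambda D_\phi$. Then $\operatorname{sur}(K)\subseteq H$ at every profile. If $\phi$ is differentiable and not locally entropic, and the individuals agree on a die, then*
$$H=\operatorname{sur}(K).$$

Under these assumptions, the admissible models do not depend on $\phi$, $\lambda$, or $\ell$. Whether dictatorship holds becomes a geometric question.

**Proposition 2.** *If at most two individuals are not Bayesian, then $\operatorname{sur}(K)=K$. If $n=3$ and $P_1,P_2,P_3$ are the edges of a nondegenerate triangle, then $\operatorname{sur}(K)=C\ne K$.*

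— *Interpretation*: In the setting of Theorem 2, the agency may use a model that no advisor holds exactly when it passes the following test. For any forecast $b$ and any payoff $a$, some advisor must entertain a model that makes the same forecast and is at least as pessimistic about the payoff. No such model passes the test when there are only two advisors. With three, it can, even if no belief is common to all of them.

## 5. Part III: General Penalties

### 5.1 Penalties That Always Permit Aggregation

**Proposition 3.** *Let $S$ be finite and $c$ be hybridization averse. Then $H=C$ at every profile if and only if, for each $\xi\in I^S$, there are $g\in\mathbb R^S$ and a strictly increasing $\psi$ such that $V(\xi|q)=\psi(\mathbb E_qg)$ for all $q$.*

The multiplier criterion has this form. So does the criterion whose penalty is the optimal transport cost for a metric $d$ on $S$, with $g(s)=\min_{s'}\{\xi(s')+d(s,s')\}$. The latter uses the identity of the states. We next consider criteria that do not.

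### 5.2 A Dichotomy

A penalty defined on every finite state space is *distribution based* if there is one function $U$ on finitely supported distributions such that
$$V(\xi|q)=U(q\circ\xi^{-1}).$$
Divergence penalties are distribution based and hybridization averse. By Jensen's inequality, so are their finite sums, their finite maxima, and their strictly increasing convex transformations that vanish at zero.

The displayed formula extends the criterion to simple acts on any measurable space $S$. In this subsection, all models are countably additive. Each $P_i$ is a nonempty convex set of *atomless* probabilities that is compact in total variation. The sets $H$ and $\operatorname{sur}(K)$ are defined as before, using simple measurable $\xi,a,b$.

**Theorem 3.** *In this setting, let the penalty be distribution based and hybridization averse.*

1. *If $U$ agrees on distributions supported in $I$ with the multiplier criterion for some $\lambda\in(0,\infty]$, then $H=C$ at every profile.*
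2. *Otherwise, $H\subseteq\operatorname{sur}(K)$ at every profile, with equality for divergence penalties. In particular, $H=K$ whenever at most two individuals are not Bayesian.*

— *Interpretation*: Suppose that, for one panel of Bayesian advisors with atomless beliefs, the agency can use one model that no advisor holds. If its criterion is in this class, it must be a multiplier criterion on consensual acts. The agency can then use every average for every panel.

## 6. Discussion and Conclusion

### 6.1 Connections to the Literature

Suppose individuals also fear misspecification, and $i$ evaluates consensual acts by $V(\cdot|p_i)$ with the planner's penalty. Set $K=\{p_1,\dots,p_n\}$. On these acts, Desideratum 1 is then the *Unambiguous Pareto* axiom used by Dong-Xuan (2024) and in Online Appendix A of Mudekereza (2025): if everyone weakly prefers an act to a sure outcome, so does the planner. When $H=K$, this axiom holds exactly for the criteria $\min_{i\in A}V(\cdot|p_i)$, where $A$ is a nonempty coalition. The proposition in that appendix states that every subset of the convex hull satisfies the axiom, for every divergence. The example in our Introduction shows that this statement does not extend from relative entropy to all divergences.

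Theorem 1 in Mudekereza (2025) finds an average of reference models in an intersection of individuals' Bregman balls. That average belongs to $K$, so it is consistent with our results.

### 6.2 Conclusion

A single weak desideratum yields probability dictatorship in societies that disagree. We have identified three ways in which the conclusion can fail for divergence penalties: the penalty is entropic, there are no more states than individuals, or individuals' sets of beliefs surround the social model. For finite state spaces without a die, we have not determined $H$ at every profile. The general bounds for divergences there are $\operatorname{sur}(K)\subseteq H\subseteq C$.

## Appendix A: Preliminary Lemmas

In this appendix $S$ is finite.

### A.I: Small Stakes

The first lemma is a uniform version of Lemma 6 in Mudekereza (2025).

**Lemma 1.** *For every penalty and $\zeta\in\mathbb R^S$, $V(\varepsilon\zeta|q)/\varepsilon\to\mathbb E_q\zeta$ as $\varepsilon\downarrow0$, uniformly in $q$.*

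*Proof.* Fix $\eta>0$. By lower semicontinuity, $c$ is bounded away from zero on the compact set $\{\|p-q\|_1\ge\eta\}$. A minimizer $p$ in (1) for $\varepsilon\zeta$ satisfies $c(p,q)\le2\varepsilon\|\zeta\|_\infty$. Thus $\|p-q\|_1<\eta$ for small $\varepsilon$, uniformly in $q$. It follows that
$$\mathbb E_q\zeta\ge V(\varepsilon\zeta|q)/\varepsilon\ge\mathbb E_p\zeta\ge\mathbb E_q\zeta-\eta\|\zeta\|_\infty.\qquad\square$$

### A.II: Divergences

Absorb $\lambda$ into $\phi$, and let $v(x)=\min_{w\ge0}\{wx+\phi(w)\}$. Since $\phi$ is strictly convex and superlinear, $v$ is finite, concave, nondecreasing, and continuously differentiable. Its derivative $v'(x)$ is the unique minimizer, so $v'(0)=1$. We use the duality formula of Ben-Tal and Teboulle (2007), restated as Observation 1 in Mudekereza (2025):
$$V(\xi|q)=\max_{t\in\mathbb R}\{t+\mathbb E_qv(\xi-t)\}.\tag{3}$$
By concavity, $t$ is a maximizer if and only if $\mathbb E_qv'(\xi-t)=1$. Some maximizer lies in $[\min\xi,\max\xi]$, so $V$ is jointly continuous in $(\xi,q)$.

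Now let $\phi$ be differentiable. Then $\phi'$ is continuous and strictly increasing, with $\phi'(1)=0$. Fix a compact interval $J\subset(0,\infty)$, with $1$ in its interior, such that $-\phi'(J)\subseteq I$. Define
$$k(w)=\phi(w)-w\phi'(w)\quad(w>0),\qquad\qquad\xi^w=-\phi'(w)\in I^S\quad(w\in J^S).$$

**Lemma 2.** *(a) The function $k$ is continuous and strictly decreasing, with $k(1)=0$. If $k$ is affine near $1$, then $\phi$ is locally entropic.*

*(b) For $w\in J^S$ and $p\in\Delta$, we have $V(\xi^w|p)\ge\mathbb E_pk(w)$, with equality if and only if $\mathbb E_pw=1$.*

*Proof.* At $x=-\phi'(w)$, we have $v'(x)=w>0$ and $v(x)=k(w)$. Since $x$ is continuous and strictly decreasing in $w$, so is $k$. If $k$ is affine near $1$, then $k(w)=\theta(1-w)$ there for some $\theta>0$. Hence $(\phi(w)/w)'=\theta(w-1)/w^2$, and integration gives $\phi(w)=\theta(w\log w-w+1)$.

For (b), take $t=0$ in (3). This choice gives $\mathbb E_pk(w)$, and it is optimal exactly when $\mathbb E_pw=1$. $\square$

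### A.III: Convex Criteria

**Lemma 3.** *If $c$ is hybridization averse and $\xi\in I^S$ is nonconstant, then $V(\xi|\cdot)$ is continuous on $\Delta$ and has no minimizer in $\Delta^\circ$.*

*Proof.* The function is lower semicontinuous because $c$ is and $\Delta$ is compact. A finite convex function on a simplex is upper semicontinuous (Rockafellar, 1970, Theorem 10.2). The minimum value is $\min\xi$, attained at a point mass. If $V(\xi|q)=\min\xi$, a minimizer $p$ in (1) has $c(p,q)=0$ and $\mathbb E_p\xi=\min\xi$. Then $q=p\notin\Delta^\circ$. $\square$

**Lemma 4.** *Let $W$ be a continuous convex function on $\Delta$ with no minimizer in $\Delta^\circ$.*

*(a) If $W$ is quasiconcave, then $W(q)=\psi(\mathbb E_qg)$ for some $g\in\mathbb R^S$ and some continuous, strictly increasing, convex $\psi$.*

*(b) Otherwise, there are $F\in\Delta^\circ$ and vectors $e_1,e_2$, each with coordinate sum zero, such that*
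$$W(F+xe_1+ye_2)>W(F)$$
*whenever $y\ge0$, $(x,y)\ne(0,0)$, and $F+xe_1+ye_2\in\Delta$.*

*Proof.* Identify the affine hull of $\Delta$ with $\mathbb R^d$.

(a) Fix $r\in W(\Delta^\circ)$. The sets $\{W<r\}$ and $\{W\ge r\}$ partition $\Delta^\circ$ into nonempty convex sets, and the first is open. By separation, the first is $\Delta^\circ\cap\{\langle\nu_r,\cdot\rangle<\theta_r\}$ for a unit vector $\nu_r$ and a constant $\theta_r$. Since $r>\min W$, convexity makes each point of $\Delta^\circ$ at level $r$ a limit of points at lower levels. Together with continuity, this gives
$$A_r:=\Delta^\circ\cap\{W=r\}=\Delta^\circ\cap\{\langle\nu_r,\cdot\rangle=\theta_r\}.$$

A subgradient at a point of $A_r$ is orthogonal to this hyperplane, so it is a subgradient at every point of $A_r$. It is a strictly positive multiple of $\nu_r$, because $W<r$ on the negative side. In particular, the directional derivatives of $W$ at $F\in\Delta^\circ$ depend on $F$ only through $W(F)$.

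For $F\in A_r$, the convex function $t\mapsto W(F+t\nu_r)$ has positive one-sided derivatives near $0$. Its local inverse is concave and vanishes at $r$. By the previous paragraph, the right derivative of this inverse does not depend on $F$. Hence the inverses for any two points of $A_r$ agree near $r$.

Apply this to $d$ affinely independent points of $A_r$. For $r'$ near $r$, the set $A_{r'}$ contains a common translate of these points, and $W$ increases there in the direction $\nu_r$. Thus $\nu_{r'}=\nu_r$. Since $W(\Delta^\circ)$ is an interval, $\nu_r$ equals a constant $\nu$. Therefore $W=\psi(\langle\nu,\cdot\rangle)$ on $\Delta^\circ$ with $\psi$ strictly increasing. The function $\psi$ inherits continuity and convexity from $W$, and the identity extends to $\Delta$ by continuity.

(b) By continuity, there are $F_0,F_1\in\Delta^\circ$ such that the minimum $r$ of $W$ on $[F_0,F_1]$ is below both endpoint values. Let $L$ be the line through them. By convexity, $W\ge r$ on $L\cap\Delta$, with equality only on a compact subinterval of the open segment $(F_0,F_1)$.

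Choose $F_*\in\Delta$ with $W(F_*)<r$. Then $F_*\notin L$. Let $\Pi$ be the plane containing $L$ and $F_*$, and let $B=\{G\in\Pi\cap\Delta:W(G)\le r\}$. No point of $B$ lies strictly on the other side of $L$ from $F_*$, since the segment joining it to $F_*$ would cross $L$ at a level below $r$. So $L$ supports $B$, and an endpoint of $B\cap L$ is an extreme point of $B$ that lies in $\Delta^\circ$.

By Straszewicz's theorem, every extreme point of a compact convex set in $\mathbb R^2$ is a limit of exposed points (Rockafellar, 1970, Theorem 18.6). Thus $B$ has an exposed point $F\in\Delta^\circ$. We have $W(F)=r$, since otherwise $F$ would be interior to $B$ in $\Pi$. Choose coordinates $(x,y)$ on $\Pi$, with origin $F$, in which $B\setminus\{F\}\subseteq\{y<0\}$. Their basis vectors are the required $e_1,e_2$. $\square$

## Appendix B: Proofs for the Main Text

### Proof of Proposition 1

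*Part 1.* The inclusion $K\subseteq H$ is immediate. If $q\notin C$, separation gives $\zeta$ with $\mathbb E_q\zeta<\min_{p\in K}\mathbb E_p\zeta$. By Lemma 1, $V(\varepsilon\zeta|q)<V(\varepsilon\zeta|K)$ for small $\varepsilon>0$. Hence $q\notin H$.

*Part 2.* For welfare dominance, take $Q'=K$. For the Pareto principle, let $f$ be consensual with $\xi=u_0(f)$, and choose $x\in[\underline x,\overline x]$ with $u_0(x)=\min_{p\in K}\mathbb E_p\xi$. On this segment, each $u_i$ is a positive affine transformation of $u_0$. So $f\succsim_i^*x$ for all $i$, and therefore $V(\xi|Q)\ge u_0(x)$. Since $V(\xi|p)\le\mathbb E_p\xi$ for all $p$, we also have $u_0(x)\ge V(\xi|K)$.

*Part 3.* Suppose $Q$ satisfies welfare dominance, and take $q\in Q$ and $p\in C$. For every $\zeta$ and small $\varepsilon>0$,
$$V(\varepsilon\zeta|p)\le V(\varepsilon\zeta|Q)\le V(\varepsilon\zeta|q).$$
Lemma 1 gives $\mathbb E_p\zeta\le\mathbb E_q\zeta$ for all $\zeta$, so $p=q$. Hence $Q=K=C=\{q\}$. Conversely, if $K$ is a singleton, it is the only nonempty subset of $C$. $\square$

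### Proof of Theorem 1

**Part 1.** Assume $|S|=n+1$ until Step 5.

Let $h=k^{-1}$, and choose $r>0$ with $[-2r,2r]\subseteq k(J)$. The function $h$ is continuous and strictly decreasing, with $h(0)=1$. So for $\|y\|_\infty\le r$ and $q\in\Delta$, there is a unique $t(y,q)\in[-r,r]$ such that
$$w(y,q):=h\big(y+t(y,q)\big)\in J^S\qquad\text{satisfies}\qquad\mathbb E_qw(y,q)=1.$$
By uniqueness and compactness, $t$ and $w$ are continuous. Also, $w(0,q)=1$.

*Step 1: a necessary condition for admissibility.* Let $p_1,\dots,p_n$ be linearly independent, and let $q=\sum_i\mu_ip_i$ be an admissible convex combination. Suppose $\|y\|_\infty<r$ and $\mathbb E_{p_i}y=0$ for all $i$. We claim that
$$w(y,p_j)=w(y,q)\qquad\text{whenever }\mu_j>0.\tag{4}$$

If this fails for such a $j$, then $\mathbb E_{p_j}w(y,q)\ne1$. By linear independence, there is $g\in\mathbb R^S$ with $\mathbb E_{p_i}g=1$ for $i\ne j$ and $\mathbb E_{p_j}g=1-1/\mu_j$. Then $\mathbb E_qg=0$. For small $\sigma\ge0$, put $w_\sigma=w(y+\sigma g,q)$ and $t_\sigma=t(y+\sigma g,q)$, so that $k(w_\sigma)=y+\sigma g+t_\sigma$. Lemma 2(b) gives
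$$V(\xi^{w_\sigma}|q)=t_\sigma,\qquad V(\xi^{w_\sigma}|p_i)\ge t_\sigma+\sigma\quad(i\ne j),\qquad V(\xi^{w_0}|p_j)>t_0.$$
By continuity, $V(\xi^{w_\sigma}|p_j)>t_\sigma$ for small $\sigma>0$. Every $p_i$ then values $\xi^{w_\sigma}$ strictly more than $q$ does. This contradicts admissibility and proves (4).

*Step 2: almost no direction is flat.* Call $z\in\mathbb R^S$ *mixed* if it has a positive and a negative coordinate. Call a mixed $z$ *flat* if
$$k(1-\tau z)\in\operatorname{span}\{1,z\}\tag{5}$$
for all sufficiently small $\tau>0$. We show that the flat vectors form a null set.

Flatness is preserved by positive scaling. It therefore suffices to consider, for each integer $N\ge1$, the Borel set $E_N$ of mixed $z$ with $\|z\|_\infty<1$ that satisfy (5) for all $\tau\in(0,1/N)$. Suppose $E_N$ has positive measure.

Since $|S|\ge3$, each mixed vector stays mixed after a suitable coordinate is deleted. By Fubini's theorem, we can fix all coordinates but one so that two of the fixed coordinates are $\alpha<0<\beta$, and the set $Y$ of values of the free coordinate giving a point of $E_N$ has positive measure.

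Write $\kappa(x)=k(1-x)$. For $\tau\in(0,1/N)$, let $L_\tau$ be the affine function that agrees with $\kappa$ at $\tau\alpha$ and $\tau\beta$. By (5), $L_\tau=\kappa$ on $\tau Y$. Dilation is continuous in $L^1$, so $\tau Y\cap\tau'Y$ has positive measure whenever $\tau'/\tau$ is close enough to $1$. In that case $L_\tau=L_{\tau'}$.

Thus $L_\tau$ is locally constant in $\tau$, and so equals a single affine function $L$. Evaluating at $\tau\alpha$ and $\tau\beta$, and using continuity at $0$, gives $\kappa=L$ on $(\alpha/N,\beta/N)$. By Lemma 2(a), $\phi$ is locally entropic, a contradiction.

Because flat vectors form a cone, flat unit vectors are also null in the sphere.

*Step 3: the necessary condition almost never holds.* For a mixed unit vector $z$, let $\Delta_z=\{p\in\Delta^\circ:\mathbb E_pz=0\}$. This set has dimension $n-1$. Let
$$M=\{(z,p_1,\dots,p_n):\ z\text{ is a mixed unit vector and }p_i\in\Delta_z\ \forall i\}.$$
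This is a smooth manifold, fibered over the mixed unit vectors, of dimension $n+n(n-1)=n^2$. For $i\ne j$, define the closed subset
$$B_{ij}=\{(z,p_1,\dots,p_n)\in M:\ w(\varepsilon z,p_i)=w(\varepsilon z,p_j)\ \ \forall\varepsilon\in(0,r)\}.$$
We show that $B_{ij}$ is null in $M$.

Fix a $z$ that is not flat, and fix $p_i\in\Delta_z$. Suppose $w(\varepsilon z,p_i)\in\operatorname{span}\{1,z\}$ for every $\varepsilon\in(0,r)$. Taking expectations under $p_i$ shows that $w(\varepsilon z,p_i)=1-\tau(\varepsilon)z$. The function $\tau$ is continuous and tends to $0$ as $\varepsilon\downarrow0$. It is positive because $h$ is strictly decreasing. Its range therefore contains an interval $(0,\tau_0)$. But
$$k(1-\tau(\varepsilon)z)=\varepsilon z+t(\varepsilon z,p_i),$$
so $z$ is flat, a contradiction.

Hence some $w=w(\varepsilon z,p_i)$ lies outside $\operatorname{span}\{1,z\}$. Membership in $B_{ij}$ requires $\mathbb E_{p_j}w=1$, which confines $p_j$ to a proper affine slice of $\Delta_z$. By Step 2 and Fubini's theorem, $B_{ij}$ is null.

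*Step 4: the generic set.* The projection $M\to(\Delta^\circ)^n$ is a smooth map between manifolds of dimension $n^2$. The image of $\bigcup_{i\ne j}B_{ij}$ is therefore null. It is closed in $(\Delta^\circ)^n$, because the sphere is compact and a unit vector orthogonal to a full-support belief is mixed. Let $G$ be the set of linearly independent profiles in $(\Delta^\circ)^n$ outside this image. Then $G$ is open and has full measure.

Take a profile in $G$ and a unit vector $z$ orthogonal to all $p_i$, which exists because $|S|>n$. Let $q\in H$. By Proposition 1, $q$ is a convex combination $\sum_i\mu_ip_i$. If $\mu_i,\mu_j>0$ with $i\ne j$, then (4) with $y=\varepsilon z$ puts $(z,p_1,\dots,p_n)$ in $B_{ij}$. This is impossible, so $q\in K$.

*Step 5: more states.* If $|S|>n+1$, partition $S$ into $n+1$ nonempty cells, and let $\bar p$ be the distribution that $p$ induces on them. The map $p\mapsto\bar p$ is affine and onto. Hence the profiles with $(\bar p_i)\in G$ form an open set of full measure.

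At such a profile, let $q=\sum_i\mu_ip_i\in H$. Applying (3) to acts that are constant on cells shows that $\bar q$ is admissible for $(\bar p_i)$. So $\bar q=\bar p_j$ for some $j$. Linear independence of the $\bar p_i$ gives $\mu_j=1$.

**Part 2.** Write $S=\{1,\dots,m\}$ with $m\le n$. Consider the nonempty open set of profiles with $p_i(s)<1/m$ for all $i\le m$ and $s\ne i$. Every $q$ near the uniform distribution satisfies $q(s)>p_i(s)$ for all such $i,s$. Given $\xi$, choose a state $i$ at which $\xi$ is smallest. For every $t$,
$$\mathbb E_qv(\xi-t)-\mathbb E_{p_i}v(\xi-t)=\sum_{s\ne i}\big(q(s)-p_i(s)\big)\big(v(\xi(s)-t)-v(\xi(i)-t)\big)\ge0.$$
By (3), $V(\xi|q)\ge V(\xi|p_i)$. Hence $q\in H$.

**Part 3.** Criterion (2) is a monotone function of a linear function of $q$. Its minima over $C$ and $K$ therefore coincide, so $H=C$.

Now suppose $\phi(w)=\theta(w\log w-w+1)$ near $1$. Let $v_\lambda$ be the function $v$ associated with $\lambda\phi$. Then $v_\lambda(x)=\lambda v_1(x/\lambda)$, and $v_1(x)=\theta(1-e^{-x/\theta})$ on some interval $[-\eta,\eta]$. For $\xi\in I^S$ and $t\in[\min\xi,\max\xi]$, formula (3) uses $v_\lambda$ only on $[-2\ell,2\ell]$. So if $\lambda\ge2\ell/\eta$, the criterion agrees on $I^S$ with the multiplier criterion with parameter $\lambda\theta$. $\square$

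### Proof of Corollary 1

Otherwise, there is a sequence of profiles shrinking to $(p_i)$, with admissible models at distance at least $\varepsilon$ from every $p_i$. Pass to a convergent subsequence of these models. Each $V(\xi|\cdot)$ is continuous, so the limit is admissible for $(p_i)$. This contradicts $H=K$. $\square$

### Proof of Theorem 2

Let $q\in\operatorname{sur}(K)$ and fix $\xi$. Let $t$ be a maximizer in (3) for $q$. Apply Definition 2 with $a=v(\xi-t)$ and $b=v'(\xi-t)$. The resulting $p\in K$ has $\mathbb E_pb=1$, so $t$ is also a maximizer for $p$. Thus
$$V(\xi|p)=t+\mathbb E_pa\le t+\mathbb E_qa=V(\xi|q),$$
and $q\in H$.

For the reverse inclusion, it suffices by Proposition 1 to show that no $q\in C\setminus\operatorname{sur}(K)$ is admissible. For such a $q$, there are $a,b$ with
$$\mathbb E_qa=\mathbb E_qb=0,\qquad\mathbb E_pb\ne0\ \text{ on }\ K^-:=\{p\in K:\mathbb E_pa\le0\}.\tag{6}$$
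Every model in $C$ is a product with $\pi$. By averaging over the die, we may assume that $a$ and $b$ depend only on $\omega\in\Omega$.

*Step 1.* There is $x\in\mathbb R^3$, with each $1+x_j$ in the interior of $J$, such that
$$\sum_j\pi_jx_j=0,\qquad\gamma:=\sum_j\pi_jk(1+x_j)\ne0.$$
Otherwise, the functions $f_j(u)=\pi_jk(1+u/\pi_j)$ satisfy $f_1(u)+f_2(u')+f_3(-u-u')=0$ for small $u,u'$. Setting each variable to zero in turn gives $f_1(u)=f_2(u)=-f_3(-u)$. So $f_1$ is additive near $0$. Being continuous, it is linear there. By Lemma 2(a), $\phi$ is locally entropic, a contradiction.

*Step 2.* For $\theta\in[0,1]$ and small $|\beta|$, let $\Phi(\theta,\beta)=\sum_j\pi_jk(1+\theta x_j+\beta)$. We have $\Phi(0,0)=0$ and $\Phi(1,0)=\gamma$. By the intermediate value theorem, for all small $|\alpha|$ and $|\beta|$ there is $\theta\in[0,1]$ with $\Phi(\theta,\beta)=\gamma/2+\alpha$.

Fix a small $\varepsilon>0$. For small $\sigma>0$ and each $\omega$, choose such a $\theta$ for $\alpha=\sigma a(\omega)$ and $\beta=\varepsilon b(\omega)$, and set $w_\sigma(\omega,j)=1+\theta x_j+\varepsilon b(\omega)$. Then $w_\sigma\in J^S$, and for all $p\in C$,
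$$\mathbb E_pw_\sigma=1+\varepsilon\mathbb E_pb,\qquad\mathbb E_pk(w_\sigma)=\gamma/2+\sigma\mathbb E_pa.\tag{7}$$
Along some sequence $\sigma\downarrow0$, $w_\sigma$ converges to a vector $w_0\in J^S$ that satisfies (7) with $\sigma=0$.

*Step 3.* By Lemma 2(b), $V(\xi^{w_\sigma}|q)=\gamma/2$. The same lemma and (6) give $V(\xi^{w_0}|p)>\gamma/2$ on the compact set $K^-$. By joint continuity, $V(\xi^{w_\sigma}|p)>\gamma/2$ on $K^-$ for some $\sigma>0$ in the sequence. For $p\in K\setminus K^-$,
$$V(\xi^{w_\sigma}|p)\ge\gamma/2+\sigma\mathbb E_pa>\gamma/2.$$
Since $K$ is compact, $V(\xi^{w_\sigma}|K)>V(\xi^{w_\sigma}|q)$. So $q\notin H$. $\square$

### Proof of Proposition 2

Relabel so that individuals $3,\dots,n$ are Bayesian, and let $q\notin K$. By separation, for $j=1,2$ there is $g_j$ with $\mathbb E_qg_j=0$ and $\mathbb E_pg_j>0$ on $P_j$. Put $a=g_1+g_2$ and $b=g_1-g_2$. If $p\in P_1\cup P_2$ and $\mathbb E_pb=0$, then $\mathbb E_pa>0$. So $|\mathbb E_pb|$ is bounded away from zero on the compact set $\{p\in P_1\cup P_2:\mathbb E_pa\le0\}$.

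For $i\ge3$, we have $p_i\ne q$, so $\mathbb E_{p_i}$ is a nonzero linear functional on $\{b':\mathbb E_qb'=0\}$. Choose $b'$ in this space at which none of these finitely many functionals vanishes. For all small $\varepsilon>0$, the pair $(a,b+\varepsilon b')$ satisfies (6). Hence $q\notin\operatorname{sur}(K)$.

In the triangle example, fix $q\in C$ and $a,b$. The compact convex set $\{p\in C:\mathbb E_pb=\mathbb E_qb\}$ contains $q$, and its extreme points lie on the edges. The function $p\mapsto\mathbb E_pa$ attains its minimum on this set at one of those points. So $q$ is surrounded. $\square$

### Proof of Proposition 3

If the representation holds, the minima of $V(\xi|\cdot)$ over $C$ and $K$ coincide, so $H=C$. Conversely, applying $H=C$ to profiles in which $K$ has two points shows that each $V(\xi|\cdot)$ is quasiconcave. For nonconstant $\xi$, the representation follows from Lemmas 3 and 4(a). For constant $\xi$, take $g=\xi$ and let $\psi$ be the identity. $\square$

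### Proof of Theorem 3

The sets $P_i$ and $C$ are compact in total variation, hence also in the topology of setwise convergence. A model outside one of them can therefore be strictly separated from it by a simple function. Applying Lemma 1 on the finite partition generated by that function gives $H\subseteq C$, as in Proposition 1. The proofs of Proposition 2 and, for divergences, of $\operatorname{sur}(K)\subseteq H$ apply unchanged. Part 1 follows from (2), as in Theorem 1.

It remains to show that either $U$ is a multiplier criterion on $I$, or $H\subseteq\operatorname{sur}(K)$ at every profile. Let $Z$ range over the finite subsets of $I$ that contain $\pm\ell$. The restriction of $U$ to $\Delta(Z)$ is the value of the identity act on the state space $Z$. By Lemma 3, it satisfies the hypotheses of Lemma 4.

*Case 1: $U$ is quasiconcave on every $\Delta(Z)$.* This case is our version of the classification in Embrechts et al. (2021). Its last step is the classical argument for translation-invariant means (Nagumo, 1930).

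By Lemma 4(a), $U(F)=\psi_Z(\mathbb E_Fg_Z)$ on $\Delta(Z)$. Since $U(\delta_x)=x$, the function $g_Z$ is strictly increasing. Normalize it so that $g_Z(-\ell)=0$ and $g_Z(\ell)=1$. Then
$$\psi_Z(\alpha)=U\big((1-\alpha)\delta_{-\ell}+\alpha\delta_\ell\big)$$
does not depend on $Z$. Its inverse $u:I\to[0,1]$ is continuous, strictly increasing, and concave, and $g_Z=u$ on $Z$. Thus $U(F)=u^{-1}(\mathbb E_Fu)$.

Fix $t\in(0,2\ell)$ and $x\in[-\ell,\ell-t]$. Let $F$ be the distribution on $\{-\ell,\ell-t\}$ with $U(F)=x$. By (1), shifting $F$ by $t$ raises its value by $t$. Hence
$$\frac{u(x+t)-u(-\ell+t)}{u(\ell)-u(-\ell+t)}=\frac{u(x)-u(-\ell)}{u(\ell-t)-u(-\ell)}.$$
Taking right derivatives in $x$ shows that $\log u'_+(x+t)-\log u'_+(x)$ does not depend on $x\in(-\ell,\ell-t)$. So the nonincreasing function $\log u'_+$ is midpoint affine on $(-\ell,\ell)$, and hence affine. Write its slope as $-1/\lambda$ with $\lambda\in(0,\infty]$. Then $U$ is the multiplier criterion (2) on $I$.

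*Case 2: $U$ is not quasiconcave on some $\Delta(Z)$.* Take $F,e_1,e_2$ from Lemma 4(b). Let $q\in C\setminus\operatorname{sur}(K)$, and choose simple $a,b$ satisfying (6). The model $q$ is atomless because it lies in $C$. For a fixed small $\varepsilon>0$ and small $\sigma\ge0$, define
$$\kappa(s)=F+\varepsilon b(s)e_1+\sigma a(s)e_2\in\Delta(Z),$$
$$F_p=\mathbb E_p\kappa=F+\varepsilon(\mathbb E_pb)e_1+\sigma(\mathbb E_pa)e_2.$$
Then $F_q=F$.

When $\sigma=0$, Lemma 4(b) gives $U(F_p)>U(F)$ on the compact set $K^-$. Fix $\sigma>0$ small enough that this remains true. For $p\in K\setminus K^-$, the coefficient of $e_2$ is positive, so again $U(F_p)>U(F)$. By compactness, there is $\delta>0$ with $U(F_p)\ge U(F)+2\delta$ for all $p\in K$.

Since $U$ is uniformly continuous on $\Delta(Z)$, there is $\eta>0$ such that distributions within total variation $\eta$ have values within $\delta$. Let $K_0$ be a finite $\eta$-net of $K$.

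We use the following consequence of Lyapunov's convexity theorem (Dvoretzky et al., 1951). Given finitely many atomless probabilities, any event can be partitioned in any finitely many prescribed proportions, simultaneously under all of them. Apply this to $K_0\cup\{q\}$ on each of the finitely many level sets of $\kappa$, with proportions given by $\kappa$. This yields a simple act $\xi:S\to Z$ whose distribution is $F_p$ under each $p\in K_0\cup\{q\}$.

Then $V(\xi|q)=U(F)$. For each $p\in K$, the distribution of $\xi$ under $p$ is within $\eta$ of $F_{p'}$ for some $p'\in K_0$. Hence $V(\xi|K)\ge U(F)+\delta$, and $q\notin H$. $\square$
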